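# One-measurement SPSA with expanding projections: how fast can the sets grow?

Claude

*Autonomous unpublished manuscript*

**Abstract:** One-measurement simultaneous perturbation stochastic approximation (SPSA) is stabilized by projection onto expanding sets. We study how fast these sets may grow. The objective on $\mathbb R^q$ has a gradient that is strongly monotone about the minimum, the sample gradients are Lipschitz, the kernel is bounded and isotropic, and the noise is almost arbitrary with a moment of order $\rho\in(1,2]$. Take steps $n^{-a}$, perturbation sizes $n^{-b}$ and sets $n^d\Theta$, with $a\le1$, $b,d>0$ and $\rho(a-b)>1$. The estimates converge almost surely if $d<a-b$ and, when $q\ge5$, also $d\le a/2-b+(1-a)/(q-4)$. For Bernoulli perturbations and additive unbounded i.i.d. noise these conditions are necessary, except possibly at $d=a-b$. Thus four is a critical dimension. The result follows from a series test that also covers more general gains and sets.

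**Key–Words:** Stochastic approximation, SPSA, Expanding projections, Heavy-tailed noise, Critical dimension

## 1 Introduction

A controller tuned on a running plant often gets only one noisy value of the cost per step. The plant has its own uncertainty $w_n$, and the measuring channel adds a disturbance $v_n$ about which little is known. One-measurement SPSA [2, 3, 4] is designed for this situation. Its update is proportional to the measured cost, which grows quadratically, so the algorithm needs stabilization. Lauand and Meyn [5] show that it can diverge even for $f(x)=x^2$, and they stabilize it by making the perturbation size depend on the estimate.

Vakhitov and Granichin [1] project the $n$-th estimate onto a convex set $\Theta_n$. They observe that these sets may expand to the whole space when the location of the minimum is unknown. Fast expansion is desirable, since convergence cannot begin until the minimum is covered. For step $\alpha_n$, perturbation size $\beta_n$ and noise with a moment of order $\rho$, their theorem requires

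$$\operatorname{diam}\Theta_n=O(\beta_n\alpha_n^{1/\rho-1}).$$

This is at most of order $r_n=\beta_n/\sqrt{\alpha_n}$, and it worsens as the tails get heavier. We ask how fast the sets can really grow.

The general theory of expanding projections [6, 7, 8] gives sufficient conditions. A quadratic Lyapunov function, as in [7], has negative drift here only up to distance of order $r_n$. The square-summability condition of [8], checked by the worst case over $\Theta_n$, allows less. Truncation with restarts [9] changes the algorithm. We know of no earlier growth condition for the projected algorithm that is necessary or that depends on the dimension.

We show that the estimates can return from far beyond $r_n$. They are brought back by their own fluctuations, and this works up to a critical dimension. Under the conditions of Section 3, for round sets of radius $R_n$ smaller than a fixed multiple of $\beta_n/\alpha_n$, almost sure convergence is governed by the series

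$$\sum_n\alpha_n\Big/\int_1^{R_n/r_n}t^{\,q-5}\,dt .$$

The test does not involve $\rho$.

The closest probabilistic result is the recurrence criterion of Dembo, Huang and Sidoravicius [10] for walks in growing domains. There the ordinary volume of the domain appears in place of the integral above. Our proof uses radial Lyapunov functions in the manner of Lamperti [11].

## 2 Problem statement and the algorithm

At a chosen point $x_n\in\mathbb R^q$ one observes

$$y_n=F(x_n,w_n)+v_n ,$$

where $w_n$ has an unknown law $\mathrm P_w$. The aim is to estimate the minimum point $\theta$ of $f(x)=\mathrm E_wF(x,w)$. The model is called *additive* if $F(x,w)=f(x)$.

We consider algorithm (8) of [1], started from a fixed $\hat\theta_0$:

$$x_n=\hat\theta_{n-1}+\beta_n\Delta_n,\qquad \hat\theta_n=\mathcal P_{\Theta_n}\Big(\hat\theta_{n-1}-\frac{\alpha_n}{\beta_n}K(\Delta_n)\,y_n\Big).\tag{1}$$

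Here $\Delta_n$ is the trial perturbation, $K:\mathbb R^q\to\mathbb R^q$ is the kernel, and $\mathcal P_{\Theta_n}$ is the Euclidean projection onto a nonempty compact convex set $\Theta_n$. The gains $\alpha_n,\beta_n>0$ and the sets are deterministic.

**Problem.** For which sequences $\{\Theta_n\}$ does $\hat\theta_n\to\theta$ almost surely?

## 3 Main conditions

Fix $\rho\in(1,2]$. The norm and scalar product are Euclidean, and $B(\theta,R)$ is a closed ball. Put

$$h_n=\alpha_n/\beta_n,\qquad r_n=\beta_n/\sqrt{\alpha_n},\qquad\text{so that}\quad h_n^2r_n^2=\alpha_n .$$

**(A)** $(x-\theta,\nabla f(x))\ge\mu\|x-\theta\|^2$ for all $x$, with $\mu>0$.

**(B)** $\|\nabla_xF(x,w)-\nabla_xF(x',w)\|\le M\|x-x'\|$ for all $x,x',w$.

**(C)** $\mathrm E_w|F(\theta,w)|^\rho$, $\mathrm E_w\|\nabla_xF(\theta,w)\|^\rho$ and $\sup_n\mathrm E|v_n|^\rho$ are finite.

**(D)** The triples $(w_n,v_n,\Delta_n)$ are adapted to a filtration $\mathcal F_n$. The vector $w_n$ is independent of $\mathcal F_{n-1}$, and $\Delta_n$ is independent of $(\mathcal F_{n-1},w_n,v_n)$. All $\Delta_n$ have the law of one vector $\Delta$. Both $\Delta$ and $K(\Delta)$ are bounded, and for some $\kappa>0$

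$$\mathrm EK(\Delta)=0,\qquad \mathrm EK(\Delta)\Delta^{\mathrm T}=I,\qquad \mathrm EK(\Delta)K(\Delta)^{\mathrm T}=\kappa I .$$

**(E)** $\beta_n\to0$, $\sum\alpha_n=\infty$, $\sum h_n^\rho<\infty$, and $r_n$ is nondecreasing.

**(F)** For all large $n$, $\theta\in\Theta_n\subset B(\theta,R_n)$, where $L_n=R_n/r_n\ge3$ is nondecreasing.

Conditions (A) and (B) are the Euclidean conditions (A′) and (B′) of [1]. The noise $v_n$ need not be centered and may depend on the past and on $w_n$. Condition (D) covers Bernoulli perturbations, that is, $\Delta$ uniform on $\{\pm1\}^q$ with $K(\Delta)=\Delta$. Condition (E) forces $r_n\to\infty$, because $\sum\alpha_n/r_n^2=\sum h_n^2<\infty$.

The divergence statements also need round sets and regular gains.

**(G)** For some $\lambda\ge1$, $\Theta_n\supset B(\theta,R_n/\lambda)$ for all large $n$. Moreover, $r_{n+1}/r_n=1+O(\alpha_n)$.

Two special noise models will be used.

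**(N1)** The $v_n$ have a common law with unbounded support, and $v_n$ is independent of $(\mathcal F_{n-1},w_n)$.

**(N2)** There is no noise: $F(x,w)=f(x)$ and $v_n=0$. Also $f(\theta)>0$.

## 4 Convergence and divergence of the sequence of estimates

Denote

$$H(L)=\begin{cases}1,&q\le3,\\ \log L,&q=4,\\ L^{q-4},&q\ge5,\end{cases}\qquad\qquad S=\sum_n\frac{\alpha_n}{H(L_n)} .$$

**Theorem 1.** *Let (A)–(F) hold. There are constants $\varepsilon_0,C_0>0$ with the following properties. They depend only on $q,\mu,M$, the law of $(\Delta,K(\Delta))$ and, in statements 2 and 3, on $\lambda$.*

*1) If $h_nR_n\le\varepsilon_0$ for large $n$ and $S=\infty$, then $\hat\theta_n\to\theta$ almost surely.*

*2) Let (G) hold, let $h_nR_n\le\varepsilon_0$ for large $n$, and let $S<\infty$. Suppose that $\mathrm E\{|v_n|^\rho\mid\mathcal F_{n-1}\}$ is bounded by a constant. Then there are numbers $p_m\to0$ such that, on the event $\{\hat\theta_m\in\partial\Theta_m\}$,*

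$$\mathrm P\{\|\hat\theta_n-\theta\|\ge r_n\ \text{ for all } n\ge m\mid\mathcal F_m\}\ge1-p_m .$$

*Under (N1) or (N2), $\|\hat\theta_n\|\to\infty$ with positive probability from every initial point.*

*3) Let (G) and (N1) hold in the additive model, and let $\|K(\Delta)\|$ be bounded away from zero. If $h_nR_n\ge C_0$ and $R_{n+1}\le2R_n$ for large $n$, then with positive probability $\hat\theta_n\in\partial\Theta_n$ for all large $n$.*

**Corollary.** *Let (A)–(D) hold, and let*

$$\alpha_n=\alpha_1n^{-a},\qquad\beta_n=\beta_1n^{-b},\qquad\Theta_n=n^d\Theta .$$

*Here $a\le1$, $b,d>0$, $\rho(a-b)>1$, and $\Theta$ is a compact convex set with $0$ in its interior. Then $\hat\theta_n\to\theta$ almost surely provided that*

$$d<a-b\qquad\text{and, if } q\ge5,\qquad d\le\frac a2-b+\frac{1-a}{q-4}.\tag{2}$$

*In the additive model with Bernoulli perturbations and (N1), condition (2) is also necessary whenever $d\ne a-b$.*

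The proofs are given in Section 5.

**Note 1.** Take $\alpha_n=1/n$, $\beta_n=n^{-1/6}$ and $\rho=3/2$. The theorem of [1] allows at most $d=1/6$. The critical exponent is in fact $5/6$ for $q\le4$ and $1/3$ for $q\ge5$.

The test also detects logarithms. For these gains, $q\ge5$ and noise (N1), consider balls of radius $n^{1/3}(\log n)^p$ with $p>0$. Convergence is almost sure exactly when $p\le1/(q-4)$.

**Note 2.** The following heuristic explains the number four and is not used in the proof. Far from $\theta$, the vector $(\hat\theta_n-\theta)/r_n$ moves in the time $\sum\alpha_k$ like a Brownian motion whose variance at $z$ is of order $\|z\|^4$. Its mean return time to the unit ball is comparable to $\int_{1<\|z\|<L}\|z\|^{-4}dz\asymp H(L)$. This stays bounded exactly when $q<4$.

**Note 3.** Theorem 1 leaves open the window $\varepsilon_0<h_nR_n<C_0$. It concerns almost sure convergence. We do not determine the threshold for the moment convergence that is also studied in [1].

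## 5 Proof of Theorem 1

Move the origin to $\theta$. Write $\mathrm E_n$ for expectation given $\mathcal F_{n-1}$, and put $x=\hat\theta_{n-1}$ and $s=\|x\|$. The index $n$ is large and is often omitted. In particular, $h,\beta\le1$ and $0\in\Theta_n$, so the projection does not increase the norm. In Steps 1–4, the constants $c,C$ depend only on $q,\mu,M$ and the law of $(\Delta,K(\Delta))$, unless stated otherwise.

**Step 1. Truncation of the noise.** Put

$$\xi_n=1+|F(0,w_n)|+\|\nabla_xF(0,w_n)\|+|v_n|,\qquad Y=F(x,w_n)+v_n,$$

$$Q=F(x,w_n)-F(0,w_n)-(\nabla_xF(0,w_n),x).$$

By (B) and (C), $\nabla f=\mathrm E_w\nabla_xF$. By (A), $\nabla f(0)=0$ and $f(x)-f(0)\ge\mu s^2/2$. Therefore

$$|Q|\le Ms^2/2,\qquad \mathrm E_nQ\ge\mu s^2/2,\qquad|Y-Q|\le\xi(1+s),\tag{3}$$

$$y=Y+\beta(\nabla_xF(x,w_n),\Delta_n)+O(\beta^2),\qquad|y-Y|\le C(\xi+s).\tag{4}$$

In particular, $|y|\le C(s^2+\xi(1+s))$. Fix $\varepsilon_1\in(0,1)$ so small that $h\|K(\Delta_n)\|\,|y|\le s/2$ whenever $s\ge1$, $hs\le\varepsilon_1$ and $h\xi\le\varepsilon_1$. Define

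$$B_n=\{h_n\xi_n\le\varepsilon_1\},\qquad e_n=h_n^\rho\,\mathrm E_n\xi_n^\rho .$$

Then $\sum\mathrm Ee_n<\infty$, $h_n^2\le e_n$, and

$$\mathrm E_n\{1_{B_n^c}(1+h\xi)+1_{B_n}(h\xi)^2\}\le Ce_n.\tag{5}$$

Fix a large $m$. The *truncated algorithm* agrees with (1) up to time $m$, and afterwards uses

$$\hat\theta_n=\mathcal P_{\Theta_n}(x+D_n),\qquad D_n=-1_{B_n}h_nK(\Delta_n)y_n .$$

Given $\mathcal F_m$, the two trajectories differ with probability at most $C\sum_{n>m}\mathrm E\{e_n\mid\mathcal F_m\}$. So it suffices to prove statement 1 for the truncated algorithm with each large $m$. We work with this algorithm through Step 5.

The variables $Y$ and $1_{B_n}$ are functions of $(\mathcal F_{n-1},w_n,v_n)$. Averaging first over $\Delta_n$ and using (D) and (3)–(5), we get

$$\mathrm E_nD=-\alpha\nabla f(x)+O\big(\alpha\beta+(1+s)e_n\big),\qquad \mathrm E_n\|D\|^2\le C\big(h^2s^4+(1+s^2)e_n\big).\tag{6}$$

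**Step 2. Capture near the minimum.**

**Lemma 1.** *Almost surely, $\liminf\|\hat\theta_{n-1}\|/r_n=0$ implies $\hat\theta_n\to0$.*

*Proof.* For $\eta\in(0,1]$ let $V_\eta(z)=(\|z\|-\eta)_+^2$. Its gradient is $2$-Lipschitz, and the projection does not increase it. By (A) and (6),

$$\mathrm E_nV_\eta(\hat\theta_n)\le V_\eta(x)-2\alpha(s-\eta)_+(\mu s-C\beta)+Ch^2s^4+C(1+s^2)e_n .$$

We have $s^4\le8s^2V_\eta(x)+8$ and $h^2s^2=\alpha s^2/r_n^2$. Hence there is $\delta_0\in(0,1)$, independent of $\eta$, such that for $n\ge n(\eta)$ and $s\le\delta_0r_n$

$$\mathrm E_nV_\eta(\hat\theta_n)\le(1-\mu\alpha_n)V_\eta(x)+C(1+s^2)e_n.\tag{7}$$

For $k\ge n(\eta)$, let $Z_n$ be $V_\eta(\hat\theta_n)$ times the indicator that $\|\hat\theta_j\|\le\delta_0r_{j+1}$ for $k\le j\le n$. By (7),

$$\mathrm E_nZ_n\le(1+Ce_n)Z_{n-1}+Ce_n-\mu\alpha_nZ_{n-1}.$$

Since $\sum e_n<\infty$ a.s., the Robbins–Siegmund theorem [12] says that $Z_n$ converges and $\sum\alpha_nZ_{n-1}<\infty$ a.s. Thus $Z_n\to0$. As $k$ and $\eta$ are arbitrary, $\hat\theta_n\to0$ a.s. on the event $A$ that $\|\hat\theta_j\|\le\delta_0r_{j+1}$ for all large $j$.

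Now take $\delta<\delta_0$ and a large $k$. Let $\tau$ be the first $j\ge k$ with $\|\hat\theta_j\|\le\delta r_{j+1}$. Let $\sigma$ be the first $j>\tau$ with $\|\hat\theta_j\|>\delta_0r_{j+1}$. Put $W_j=V_1(\hat\theta_j)/r_{j+1}^2$.

By (7) and the monotonicity of $r_n$, we have $\mathrm E_nW_n\le W_{n-1}+Ce_n$ for $\tau<n\le\sigma$. Also $W_\tau\le\delta^2$ and $W_\sigma\ge\delta_0^2/4$. Optional stopping gives

$$\mathrm P\{\sigma<\infty\}\le4\delta_0^{-2}\Big(\delta^2+C\sum_{n>k}\mathrm Ee_n\Big).$$

If the lower limit in the lemma is zero and $A$ fails, then $\sigma<\infty$. Let $k\to\infty$ and $\delta\to0$. ∎

**Step 3. One step far from the minimum.** Denote

$$\Lambda u(t)=t^{1-q}\big(t^{q-1}u'(t)\big)',\qquad G(z)=\max\{c_1z,C_1z\},$$

where $c_1=\kappa\mu^2/16$ and $C_1=\kappa M^2/4$. The function $G$ is increasing, subadditive and positively homogeneous.

**Lemma 2.** *Let $\delta\in(0,1]$, $\ell=\delta r_n\ge1$, $\beta_n\le\delta^2$ and $h_nR_n\le\varepsilon_0\le\varepsilon_1$. Put $L=R_n/\ell$, and suppose that $t=s/\ell\in[1,L]$. Let $u$ be a $C^3$ function with $t^k|u^{(k)}|\le N$ on $[t/2,3t/2]$ for $k=1,2,3$. Then $\Phi(z)=u(\|z\|/\ell)$ satisfies*

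$$\begin{aligned}\mathrm E_n\Phi(x+D)-\Phi(x)\le{}&-\alpha\,tu'(t)\frac{(x,\nabla f(x))}{s^2}+CNe_n\\&+\delta^2\alpha\Big[G\big(t^4\Lambda u(t)\big)+Ct^2N\Big(\frac1{\ell t}+\frac{\varepsilon_0t}{L}\Big)\Big].\end{aligned}\tag{8}$$

*Proof.* We have $\|D\|\le s/2$. Within distance $s/2$ of $x$, the derivatives of $\Phi$ of order $k=1,2,3$ are $O(N/s^k)$. Expand $\Phi(x+D)$ to second order.

By (6), the linear term has conditional mean

$$-\alpha(\nabla\Phi(x),\nabla f(x))+O\big(N(\alpha\beta/s+e_n)\big),\qquad\nabla\Phi(x)=tu'(t)\,x/s^2 .$$

By (3) and (4), $|y^2-Y^2|\le Cs(s+\xi)^2$. Since $\mathrm EKK^{\mathrm T}=\kappa I$, the quadratic term has conditional mean

$$\frac\kappa2\,h^2\,\mathrm E_n\{1_{B_n}Y^2\}\operatorname{tr}\nabla^2\Phi(x)+O\big(N(h^2s+e_n)\big).$$

Use the inequalities $Q^2/2-(Y-Q)^2\le Y^2\le2Q^2+2(Y-Q)^2$. Together with (3), (5) and $hs\le1$, they give

$$\frac{\mu^2}8h^2s^4-Cs^2e_n\le h^2\,\mathrm E_n\{1_{B_n}Y^2\}\le\frac{M^2}2h^2s^4+Cs^2e_n .$$

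So the quadratic term contributes at most $G(h^2s^4\operatorname{tr}\nabla^2\Phi(x))+CN(h^2s+e_n)$.

The remainder is at most $CN\|D\|^3/s^3$. Its conditional mean is at most $CN((hs)^3+e_n)$.

To obtain (8), substitute

$$h^2s^2=\delta^2\alpha t^2,\qquad s^2\operatorname{tr}\nabla^2\Phi(x)=t^2\Lambda u(t),\qquad hs\le\varepsilon_0t/L,\qquad\beta\le\delta^2t^2.\qquad∎$$

**Step 4. Proof of statement 1.** Fix $\delta\in(0,1]$ and use the notation of Lemma 2. Here $L=L_n/\delta\ge3$.

If $q\le3$, take $u(t)=-t^{-2}$. Then $t^4\Lambda u=-2(4-q)$, and we may take $N=Ct^{-2}$.

If $q\ge4$, take

$$u(t)=-\int_t^\infty z^{1-q}g(z)\,dz,\qquad g(z)=5+\frac1z-\frac zL-\chi\frac{\log z}{\log L},$$

where $\chi=1$ for $q=4$ and $\chi=0$ otherwise. On $[1/2,2L]$, the function $g$ is positive, and $g$, $zg'$, $z^2g''$ are bounded uniformly in $L$. Hence we may take $N=Ct^{2-q}$. Also

$$t^4\Lambda u(t)=-t^{4-q}\Big(\frac1t+\frac tL+\frac\chi{\log L}\Big).$$

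In both cases $u$ is increasing and uniformly bounded on $[1/2,2L]$. For each $t\ge1$ it is nonincreasing in $L$.

The first term in (8) is nonpositive by (A). Choose $\varepsilon_0$ small, independently of $\delta$, and let $n$ be large, so that $\ell$ is large. Then the error terms in the bracket use up at most half of $G(t^4\Lambda u)$. For $q\ge5$ note that $t^{5-q}/L\ge L^{4-q}$. Writing $\Phi_n$ for the function at step $n$, we get in every dimension

$$\mathrm E_n\Phi_n(x+D_n)-\Phi_n(x)\le-c_\delta\frac{\alpha_n}{H(L_n)}+Ce_n\qquad\text{if } s\ge\delta r_n,\tag{9}$$

with $c_\delta>0$ depending on $\delta$.

For large $k$, let $\tau$ be the first $n\ge k$ with $\|\hat\theta_{n-1}\|<\delta r_n$. The projection does not increase the norm, and $r_n$ and $L_n$ do not decrease. Therefore

$$\Phi_{n+1}(\hat\theta_n)\le\Phi_n(\hat\theta_{n-1}+D_n)\qquad\text{for }k\le n<\tau-1 .$$

It follows that the partial sums of $\Phi_n(\hat\theta_{n-1}+D_n)-\Phi_n(\hat\theta_{n-1})$ over $k\le n<\tau$ are at least $-C$. Since $\{\tau>n\}\in\mathcal F_{n-1}$, inequality (9) yields

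$$c_\delta\sum_{n\ge k}\frac{\alpha_n}{H(L_n)}\,\mathrm P\{\tau>n\}\le C+C\sum_n\mathrm Ee_n<\infty .$$

As $S=\infty$, we conclude that $\tau<\infty$ a.s. This holds for every $\delta$ and all large $k$, so $\liminf\|\hat\theta_{n-1}\|/r_n=0$ a.s. Lemma 1 completes the proof of statement 1.

**Step 5. The conditional bound in statement 2.** Since $S<\infty$, we have $q\ge4$ and $L_n\to\infty$. Constants may now depend on the bounds assumed in statement 2. In particular, $e_n\le Ch_n^\rho$.

Take $\delta=1$ and $J=L_n/\lambda$. For $t\ge1$ define

$$\phi_*(t)=\int_t^\infty z^{1-q}\Big(1-\frac1z\Big)dz,$$

$$\phi_n(t)=\phi_*(t)+\begin{cases}\dfrac{t^{3-q}}{(q-3)J}+\dfrac{1-t^{-2}}{J^{q-4}},&q\ge5,\\[3mm]\dfrac1{\log J}\displaystyle\int_1^tz^{-3}\log z\,dz,&q=4.\end{cases}$$

The function $\phi_*$ is positive and decreases to zero. Moreover,

$$\phi_*\le\phi_{n+1}\le\phi_n\le\phi_*+C/\log J.\tag{10}$$

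We have $\phi_n'=-t^{1-q}g$, where

$$\begin{aligned}q\ge5:&\quad g=1-\frac1t+\frac tJ-2\Big(\frac tJ\Big)^{q-4},&&t^4\Lambda\phi_n=-t^{3-q}-\frac{t^{5-q}}J+\frac{2(q-4)}{J^{q-4}},\\ q=4:&\quad g=\frac{\log(J/t)}{\log J}-\frac1t,&&t^4\Lambda\phi_n=-\frac1t+\frac1{\log J}.\end{aligned}$$

In both cases $g\le0$ for $t\ge J$, so $\phi_n$ is nondecreasing there.

Apply Lemma 2 to $\Phi_n(z)=\phi_n(\|z\|/r_n)$, with $t=s/r_n\in[4\lambda,L_n]$. We may take $N\le Ct^{2-q}$. The terms of (8) are handled as follows.

- The first term is at most $C\alpha t^{2-q}$, because $\|\nabla f(x)\|\le Ms$.
- For large $n$, the error containing $1/(\ell t)$ is absorbed by half of $-c_1t^{3-q}$.
- For $q\ge5$, the error containing $\varepsilon_0$ is absorbed by $-c_1t^{5-q}/J$. This requires $\varepsilon_0$ to be small in terms of the constants of Lemma 2 and $\lambda$.
- For $q=4$, we may take $N$ with $t^2N\le C\big(1/t+(1+|\log(J/t)|)/\log J\big)$. The error containing $\varepsilon_0$ is then at most $C/\log J$.

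Consequently,

$$\mathrm E_n\Phi_n(x+D_n)-\Phi_n(x)\le\alpha_n\Big[-ct^{3-q}+Ct^{2-q}+\frac C{H(L_n)}\Big]+Ch_n^\rho.\tag{11}$$

If the projection is active, then $\hat\theta_n\in\partial\Theta_n$, and so $Jr_n\le\|\hat\theta_n\|\le\|x+D_n\|$. Hence, whether or not it is active,

$$\Phi_n(\hat\theta_n)\le\Phi_n(x+D_n),\qquad t/(2\lambda)\le\|\hat\theta_n\|/r_n\le L_n .$$

On $[1,L_n]$ we have $|z\phi_n'(z)|\le Cz^{2-q}$. Together with (10) and $r_{n+1}/r_n=1+O(\alpha_n)$, this gives

$$\Phi_{n+1}(\hat\theta_n)\le\Phi_n(\hat\theta_n)+C\alpha_nt^{2-q}.$$

For $t$ above a large constant $t_1\ge4\lambda$, the negative term in (11) dominates all terms of order $t^{2-q}$. Thus

$$\mathrm E_n\Phi_{n+1}(\hat\theta_n)\le\Phi_n(\hat\theta_{n-1})+C\Big(\frac{\alpha_n}{H(L_n)}+h_n^\rho\Big)\qquad\text{if }\|\hat\theta_{n-1}\|\ge t_1r_n.\tag{12}$$

Suppose $\hat\theta_m\in\partial\Theta_m$. Then $\|\hat\theta_m\|/r_{m+1}\ge L_m/(2\lambda)\to\infty$, so (10) gives $\Phi_{m+1}(\hat\theta_m)=o(1)$ uniformly.

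Let $\tau$ be the first $n>m$ with $\|\hat\theta_n\|<t_1r_{n+1}$. At that time $\|\hat\theta_\tau\|/r_{\tau+1}\ge t_1/(4\lambda)\ge1$, and therefore $\Phi_{\tau+1}(\hat\theta_\tau)\ge\phi_*(t_1)$. The stopped sequence is nonnegative, so (12) gives

$$\phi_*(t_1)\,\mathrm P\{\tau<\infty\mid\mathcal F_m\}\le o(1)+C\sum_{n>m}\Big(\frac{\alpha_n}{H(L_n)}+h_n^\rho\Big)\to0 .$$

Removing the truncation costs at most $C\sum_{n>m}h_n^\rho$. This proves the bound for algorithm (1).

**Step 6. The boundary is reached.** We return to algorithm (1). To finish statement 2, it suffices to show that $\mathrm P\{\hat\theta_m\in\partial\Theta_m\}>0$ for arbitrarily large $m$.

Under (N1) this holds for every $m$. Indeed, $K(\Delta_m)\ne0$ with positive probability, and a large independent value of $|v_m|$ then activates the projection.

Under (N2), suppose the contrary. Then the projection is a.s. inactive from some time on. Since $f(0)>0$, we have $y_n\ge c(1+s^2)$. For every unit vector $e$, the variable $(K(\Delta),e)$ is bounded, centered and has variance $\kappa$. Hence $\mathrm P\{(K(\Delta),e)\le-c\}\ge c$, with $c>0$ independent of $e$.

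Take $e=x/s$, or any unit vector if $x=0$. On any finite late time interval, with positive probability every step satisfies

$$\|\hat\theta_n\|\ge s+ch_n(1+s^2).$$

Since $h_n\le1$ and $h_ns\le1$, each such step increases $\arctan\|\hat\theta_n\|$ by at least $c'h_n$, with $c'>0$. This contradicts $\sum h_n=\infty$. Statement 2 is proved.

**Step 7. Proof of statement 3.** This is the overshoot mechanism of [5, Proposition 1]. Let $\|K(\Delta)\|\ge k_0>0$ and take $C_0>\max\{1,32\lambda^2/(k_0\mu)\}$. Note that $R_n\to\infty$.

Suppose that $x\in\partial\Theta_{n-1}$ and $|v_n|\le1/h_n$. Then $R_n/(2\lambda)\le s\le R_n$ and $|v_n|\le R_n$. For large $n$ this gives $y_n\ge\mu s^2/4$, so

$$h_n\|K(\Delta_n)\|\,y_n\ge\frac{k_0\mu C_0}{16\lambda^2}R_n>2R_n .$$

Hence the projection is active and $\hat\theta_n\in\partial\Theta_n$.

By Step 6, the boundary is reached with positive probability at any large time $m$. Independently of $\mathcal F_m$, all the inequalities $|v_n|\le1/h_n$, $n>m$, hold with probability at least $1-C\sum_{n>m}h_n^\rho>0$. Theorem 1 is proved. ∎

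**Proof of the Corollary.** Since $a-b>1/\rho\ge a/2$, the sequence $r_n$, which is a constant times $n^{a/2-b}$, increases. So (E) holds, and $r_{n+1}/r_n=1+O(\alpha_n)$.

If $d\le a/2-b$, apply statement 1 with $R_n=Cr_n$. Otherwise, (F) and (G) hold with $R_n=Cn^d$, and

$$h_nR_n\asymp n^{d-a+b},\qquad L_n\asymp n^{d-a/2+b}.$$

For $q\le4$ we have $S=\infty$, because $\sum n^{-a}/\log n=\infty$. For $q\ge5$ we have $S=\infty$ exactly when $a+(q-4)(d-a/2+b)\le1$. Now apply statements 1 and 2 if $d<a-b$, and statement 3 if $d>a-b$. ∎

## References

[1] A. T. Vakhitov and O. N. Granichin. SPSA-based adaptive control: accuracy of estimates.

[2] O. N. Granichin (1989). Stochastic approximation with input perturbation for dependent observation disturbances. *Vestn. Leningrad. Gos. Univ.*, Ser. 1, no. 4, pp. 27–31.

[3] B. T. Polyak and A. B. Tsybakov (1990). Optimal order of accuracy of search algorithms in stochastic optimization. *Problems of Information Transmission*, vol. 26, no. 2.

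[4] J. C. Spall (1997). A one-measurement form of simultaneous perturbation stochastic approximation. *Automatica*, vol. 33, pp. 109–112.

[5] C. K. Lauand and S. Meyn (2026). Stabilization and acceleration of single-observation gradient-free optimization via state-dependent exploration and zig-zag probing. arXiv:2612.16645.

[6] S. Andradóttir (1995). A stochastic approximation algorithm with varying bounds. *Oper. Res.*, vol. 43, pp. 1037–1048.

[7] T. Sharia (2011). Truncated stochastic approximation with moving bounds: convergence. arXiv:1101.0031.

[8] C. Andrieu and M. Vihola (2014). Markovian stochastic approximation with expanding projections. *Bernoulli*, vol. 20, pp. 545–585.

[9] H.-F. Chen, T. E. Duncan and B. Pasik-Duncan (1999). A Kiefer–Wolfowitz algorithm with randomized differences. *IEEE Trans. Automat. Contr.*, vol. 44, pp. 442–453.

[10] A. Dembo, R. Huang and V. Sidoravicius (2014). Walking within growing domains: recurrence versus transience. *Electron. J. Probab.*, vol. 19; arXiv:1312.4610.

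[11] J. Lamperti (1960). Criteria for the recurrence or transience of stochastic process. I. *J. Math. Anal. Appl.*, vol. 1, pp. 314–330.

[12] H. Robbins and D. Siegmund (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, Academic Press, pp. 233–257.
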